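# Exact Inference for String Gaussian Processes with Change-Points in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A string Gaussian process learns local patterns by letting its kernel change at random change-points, while neighbouring strings agree on the value and derivative of the latent function. This agreement couples the change-points, and the posterior is a mixture of exponentially many Gaussians. We prove that on the line this posterior can be sampled *exactly* from $N$ observations in expected time $N\,\mathrm{polylog}\,N$, for *every* response vector of polynomial magnitude. The result covers spline strings and Matérn 3/2 strings with a common input scale. It assumes Gaussian noise, roughly evenly spread inputs, and output scales drawn from a finite heavy-tailed dictionary. Firstly, we show that the past and the future of any input interact, to high accuracy, through polylogarithmically many statistics. Secondly, we build a particle filter that preserves these statistics, whose marginal likelihood estimate is unbiased and accurate on every run. Finally, we show that approximating the marginal likelihood is NP-hard for additive models with two input dimensions.

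## 1. Introduction

Kom Samo and Roberts (2016) introduced string Gaussian processes (*string GPs*) to obtain a smooth prior that adapts to local patterns and allows exact inference in linear time. The domain is cut into strings, each with its own kernel, and adjacent strings share a value and a derivative. A Poisson process of change-points determines which strings use the same kernel. Their reversible-jump sampler takes $\mathcal O(N)$ time *per iteration*.

This leaves open whether the inference itself can be done in about linear time. Given the change-points, the model is Gaussian and a Kalman filter suffices. When they are unknown, each of exponentially many assignments of kernels to strings sends a different Gaussian message to the next string. Smoothness prevents these messages from being forgotten at a change-point. Moreover, densely sampled functions vary little between inputs, so information travels across many observations.

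Our main contribution is an algorithm that overcomes both difficulties for changes in output scale. It returns an exact posterior draw of all kernel assignments, function values and derivatives in expected near-linear time. It also computes the marginal likelihood to relative error $\varepsilon$, at a cost polylogarithmic in $1/\varepsilon$. The responses need not come from the model, and neither the number nor the separation of change-points is restricted. Two complementary results, proved by standard methods, show that the prior achieves a rate that no fixed GP achieves, and that the theorem does not extend to two input dimensions.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem, and Section 4 compares the model with a fixed GP. Section 5 develops the sampler, and Section 6 discusses its limits. Proofs are in the appendices.

## 2. Related Work

### 2.1 Scalability with a Fixed Kernel

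State-space representations give exact linear-time inference for fixed Markov kernels on the line (Hartikainen and Särkkä, 2010; Loper et al., 2021), as do kernel packets (Chen et al., 2022). These methods do not integrate over change-points.

### 2.2 Scalability Through Independent Segments

If segments are independent, exact posterior sampling takes $\mathcal O(N^2)$ time (Fearnhead, 2006), but the latent function is discontinuous. Fearnhead and Liu (2011) allow dependence between segments, including continuity, by means of an approximation. Theirs is the closest earlier work in aim.

### 2.3 Switching Linear Models

Our model is a switching linear-Gaussian system. The exponential growth of such mixtures is a classical obstacle (Harrison and Stevens, 1976), and even approximate inference is NP-hard in general (Lerner and Parr, 2001). The usual remedies are grids (Kitagawa, 1987), reversible-jump MCMC (Green, 1995), and particle filters over kernel assignments (Chen and Liu, 2000; Fearnhead and Clifford, 2003), possibly with look-ahead (Lin et al., 2013).

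Particle methods can mix rapidly (Karjalainen et al., 2023) or sample exactly in polynomial time (Deligiannidis et al., 2020). Those guarantees require bounds on transition densities that do not hold uniformly here. We know of no earlier exact sampler for smoothly joined segments with a subquadratic guarantee for arbitrary responses.

### 2.4 Our Approach

We run a mixture of Kalman filters and prune it after each observation. Pruning preserves certain statistics exactly and every weight in expectation. This device comes from balanced sampling (Deville and Tillé, 2004) and recombination (Litterer and Lyons, 2012).

The new ingredient is a proof that polylogarithmically many statistics suffice. It borrows the comparison with a restarted model from Killick et al. (2012), multiscale residual bounds from Davies and Kovac (2001), bias–variance windows from Lepski et al. (1997), and cellwise expansions from Greengard and Strain (1991). The final rejection step follows the same principle as Deligiannidis et al. (2020).

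## 3. String Gaussian Processes with Change-Points

### 3.1 Construction

Let $t_1<\dots<t_N$, with $N\ge4$ and $\Delta_k=t_k-t_{k-1}$. String $k$ is the interval $[t_{k-1},t_k]$. It carries a label $\theta_k$ from a finite set $\Theta$. The labels form a Markov chain with law $\pi$, which need not be homogeneous.

The label selects a positive *rate* $v(u)=v_{k,\theta_k}(u)$ on the string. Given the labels, $z''$ is white noise of intensity $v$. Thus $z$ is continuously differentiable, and its boundary conditions $x_k=(z(t_k),z'(t_k))^\top$ satisfy
$$
x_k=\begin{pmatrix}1&\Delta_k\\0&1\end{pmatrix}x_{k-1}+e_k,\qquad e_k\sim\mathcal N(0,Q_k),\qquad Q_k=\int_{t_{k-1}}^{t_k}\binom{t_k-u}{1}\binom{t_k-u}{1}^{\!\top}v(u)\,du .
$$
As is usual for splines (Wahba, 1978), $x_1$ has a flat prior. We observe $y_k\sim\mathcal N(z(t_k),1/\omega_k)$ independently. Write $Z$ for the marginal likelihood, $Y=\max_k|y_k|$ and $\delta=\min_k\Delta_k$.

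**Definition 1 (Admissibility).** Let $\Lambda\ge\max(2,\log N,|\Theta|)$. An instance is *$\Lambda$-admissible* if:

- **(A1)** $e^{-\Lambda}\le\Delta_k\le1$ and $1/\Lambda\le\omega_k\le1$ for all $k$, and each closed unit interval contains at most $\Lambda$ inputs.
- **(A2)** Each rate takes values in $[e^{-\Lambda},e^\Lambda]$ and varies by a factor of at most $3/2$ on its string.
- **(A3)** All initial and transition probabilities of the labels are at least $e^{-\Lambda}$.
- **(A4)** Some label $\star$ satisfies $v_{k,\star}\ge\max(v_{k,\theta},\,NY^2\delta^{-5})$ for all $k$ and $\theta$.

The last two conditions give any string a small chance of being slack enough to join two arbitrary fits.

We count real arithmetic operations, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian draws at unit cost. The matrices $Q_k$ for each label are part of the input. Throughout, $C$ denotes an absolute constant that may change between occurrences.

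**Theorem 2 (Exact inference in near-linear time).** *There are randomised algorithms with the following guarantees on every $\Lambda$-admissible instance.*

*(A) Given $\varepsilon\in(0,1]$, the first returns $\hat Z$ such that $\mathrm E\hat Z=Z$ and, on every run,*
$$e^{-\varepsilon}Z\le\hat Z\le e^{\varepsilon}Z.$$
*Its expected cost is at most $N(\Lambda+\log(1/\varepsilon))^C$.*

*(B) The second returns $(\theta_2,\dots,\theta_N,x_1,\dots,x_N)$ with exactly the posterior distribution. Its expected cost is at most $N\Lambda^C$.*

**Proof.** See Appendix E. ∎

Expectations here refer only to the algorithms' own randomness.

### 3.2 Illustration

Suppose change-points form a Poisson process of intensity $\lambda\ge N^{-\mathcal O(1)}$, and each draws a fresh label from a law $\nu$. Then
$$\pi(\theta_k\mid\theta_{k-1})=e^{-\lambda\Delta_k}\mathbf 1_{\theta_k=\theta_{k-1}}+(1-e^{-\lambda\Delta_k})\nu(\theta_k).$$
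Take constant rates $2^j$, for integers $|j|\le K\log_2N$, with the discretised log-normal law $\nu(j)\propto e^{-j^2}$. If $Y\le N^{\mathcal O(1)}$ and $K$ is a large enough constant, equally spaced inputs give $\Lambda=\mathcal O(\log^2N)$. The same holds with probability tending to one, after rescaling, for i.i.d. inputs whose density on an interval is bounded above and below.

Matérn 3/2 strings with a common input scale are also covered. Such a string solves $(\partial+\kappa)^2z=2\kappa^{3/2}\sigma_\theta\,\xi$, where $\xi$ is white noise and $\sigma_\theta$ is the output scale. The process $e^{\kappa(t-t_1)}z(t)$ then follows our model with
$$v(u)=4\kappa^3\sigma_\theta^2e^{2\kappa(u-t_1)},\qquad\omega_k=e^{-2\kappa(t_k-t_1)}.$$
The bound on $\Lambda$ is unchanged when the input scale is a fixed fraction of the domain.

## 4. Comparison with the Standard GP Paradigm

Let $\mathcal T$ be the class of absolutely continuous functions $F:[0,1]\to[-1,1]$ whose derivative has total variation at most one. Its minimax mean squared error has order $N^{-4/5}$. Linear estimators, including the posterior mean under any fixed GP, cannot improve on order $N^{-3/4}$ (Donoho and Johnstone, 1998; Tibshirani, 2014).

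**Proposition 3 (Local adaptation).** *Use the constant-rate prior of Section 3.2 with $t_i=i$, $\omega_i=1$, $\lambda=1/N$ and $K=20$. Let $y_i=F(i/N)+\xi_i$, where $F\in\mathcal T$ and the $\xi_i$ are i.i.d. centred Gaussians of variance at most $1/2$. A posterior draw $z$ satisfies*
$$\mathrm E\,\frac1N\sum_i\big(z(i)-F(i/N)\big)^2\le CN^{-4/5}\log^2N.$$

**Proof.** See Appendix F. ∎

The model overstates the noise variance here, which keeps the proof short. Together with Theorem 2, the proposition gives a smooth, locally adaptive prior whose posterior can be sampled exactly in near-linear time.

## 5. Inference under String GP Priors

### 5.1 Messages Between Strings

Fix $2\le k\le N-2$. We call $c=(\theta_2,\dots,\theta_k)$ a *history* and $c'=(\theta_{k+1},\dots,\theta_N)$ a *future*. Let $g(\cdot,S)$ be the centred Gaussian density with covariance $S$.

Let $W(c)$ be the marginal likelihood of $y_1,\dots,y_k$ given $c$. The *message* of $c$ is the conditional mean and covariance $(m,P)$ of $x_k$ given these observations. The conditional mean $f$ of $z$ minimises
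$$\mathcal E(f)=\sum_{i\le k}\omega_i(y_i-f(t_i))^2+\int_{t_1}^{t_k}\frac{f''^2}{v}.\tag{1}$$

Reflecting the line preserves the form of the model and changes the sign of derivatives. Since the transition matrices have determinant one,
$$p(y_{k+1},\dots,y_N\mid x_k=x,c')=W'(c')\,g(x-m',P').$$
The message $(m',P')$ of the future is obtained by filtering leftwards from $t_N$ to $t_{k+1}$ and then predicting at $t_k$. Its likelihood $W'(c')$ does not depend on $\theta_{k+1}$.

The conditional density of the remaining observations is therefore
$$\beta_k(c)=\sum_{c'}\pi(c'\mid\theta_k)W'(c')\,g(m-m',P+P'),\tag{2}$$
and $Z=\sum_c\pi(c)W(c)\beta_k(c)$. Put
$$Z_k=\sum_c\pi(c)W(c),\qquad B_k=\max_\theta\sum_{c'}\pi(c'\mid\theta_k=\theta)W'(c').$$

**Proposition 4 (Signs and sizes).** *All messages satisfy $P_{12}\ge0\ge P'_{12}$. The eigenvalues of $P$ and $P'$, and the ratios $\beta_k(c)/B_k$, lie in $[e^{-C\Lambda},e^{C\Lambda}]$.*

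**Proof.** See Appendix A. ∎

### 5.2 Few Messages Matter

For a history, define
$$S_j=\sum_{i=j}^k\omega_i(y_i-f(t_i)),\qquad E_j=\int_{t_{j-1}}^{t_j}\frac{f''^2}{v},\qquad \tau(c)=\max_{2\le j\le k}\Big(E_j+\frac{S_j^2}{k-j+1}\Big).$$
We call $\tau(c)$ its *tension*. The tension of a future is defined by reflection, using the observations $y_N,\dots,y_{k+1}$. High tension is improbable whatever the responses, because slackening one string would greatly improve the fit.

**Proposition 5 (Tension is small).** *For every $L\ge1$ and every value of $\theta_k$,*
$$\sum_{\tau(c)>L}\pi(c)W(c)\le e^{C\Lambda-L/2}Z_k,\qquad \sum_{\tau(c')>L}\pi(c'\mid\theta_k)W'(c')\le e^{C\Lambda-L/2}B_k.$$

**Proof.** See Appendix B. ∎

We next group messages into cells. The *scales* $(\alpha,\gamma)$ of a message $(m,P)$ are the largest integer powers of four not exceeding $P_{11}$ and $P_{22}$. With $D=\operatorname{diag}(\sqrt\alpha,\sqrt\gamma)$, its five *normalised coordinates* are the entries of $D^{-1}m$ and the distinct entries of $D^{-1}PD^{-1}$. Its *cell* is specified by its scales and by these coordinates rounded down to multiples of $10^{-3}$. We call the rounded point the *corner* of the cell.

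**Proposition 6 (Low tension allows few cells).** *For $L\ge1$, the messages of all histories and futures of tension at most $L$ lie in a list of at most $(\Lambda L)^C$ cells. After $\mathcal O(N)$ preprocessing, the list for any $k$ can be computed in $(\Lambda L)^C$ operations.*

**Proof.** See Appendix C. ∎

Two messages in one cell can still be almost mutually singular, because their covariances can be thin ellipses with slightly different orientations. The signs in Proposition 4 resolve this. Ellipses from the past and from the future lean in opposite directions, so their overlap always depends smoothly on one of them.

**Proposition 7 (One side is always smooth).** *Let a history and a future have scales $(\alpha,\gamma)$ and $(\alpha',\gamma')$. Regard $g(m-m',P+P')$ as a function of the normalised coordinates of the history if $\alpha<\alpha'$, and of the future otherwise. Its Taylor polynomial of total degree $q$ about the corner of the corresponding cell has error at most $e^{C\Lambda}9^{-q}$ at the given messages.*

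**Proof.** See Appendix D. ∎

### 5.3 The Sampler

Set $\eta=\varepsilon e^{-C_0\Lambda}$ for a sufficiently large absolute constant $C_0$, and let $q=\lceil\log(1/\eta)\rceil$. Let $\mathcal B_k$ be the list of cells for futures given by Proposition 6 with $L=2q$.

A *particle* is a history with a positive weight. Given a set of particles at step $k$, sort their cells by decreasing total weight. Call *heavy* the shortest initial segment of cells carrying at least a fraction $1-\eta$ of the weight. Particles in other cells are *light*.

We use the constant feature $1$ and the following two families. Each member is multiplied by $\mathbf 1_{\theta_k=\theta}$, for each $\theta\in\Theta$, and is set to zero on light particles.

- **Past features.** For each heavy cell, take its indicator times each monomial of degree at most $q$ in the normalised coordinates.
- **Future features.** For each cell in $\mathcal B_k$, take $\mathbf 1_{\alpha\ge\alpha'}$ times each Taylor coefficient of $g(m-m',P+P')$ of order at most $q$, in the future's coordinates at that cell's corner. Use zero if $P+P'$ is not positive definite there.

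**Algorithm 1.** Start with one particle of weight $\pi(c)W(c)$ for each $c=(\theta_2)$. For $k=2,\dots,N-1$:

1. **Prune**, if $k\le N-2$. Compute the features, and let $R$ be their number. While more than $R$ weights are positive:
   - Find a nonzero vector $u$, supported on $R+1$ surviving particles, that is orthogonal to every feature.
   - Find the largest $s_+,s_->0$ for which the weight vectors $w+s_+u$ and $w-s_-u$ are nonnegative.
   - Move to the first with probability $s_-/(s_++s_-)$, and otherwise to the second.
2. **Extend.** Append every possible label $\theta_{k+1}$ to each survivor. Perform a Kalman step, multiplying the weight by the transition probability and the predictive density of $y_{k+1}$.

Return the final particles and their total weight $\hat Z$. Histories are stored through parent pointers.

**Algorithm 2.** Run Algorithm 1 with $\varepsilon=1$ to obtain $\hat Z_0$. Repeat independent runs, accepting each with probability $\hat Z/(e^2\hat Z_0)$. From the first accepted run, choose a particle in proportion to its weight. Given its labels, draw $x_1,\dots,x_N$ by Gaussian backward sampling (Carter and Kohn, 1994).

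### 5.4 Membrane GPs

Consider the additive model $y_i\sim\mathcal N(z^1(t_i^1)+z^2(t_i^2),1)$, with independent priors as in Section 3 on the two axes. Each input coordinate runs through $\{1,\dots,N\}$ in some order, and we fix the shared constant by $z^2(1)=0$.

**Proposition 8 (Two dimensions are hard).** *Approximating the marginal likelihood of this model within a factor of two is NP-hard, even when both axes are $N^2$-admissible.*

**Proof.** See Appendix G. ∎

On one axis, Theorem 2 gives polynomial cost under the same condition.

## 6. Discussion

Joining strings through their values and derivatives produces exponentially many messages. Nevertheless, exact inference over all kernel assignments costs only a polylogarithmic factor more than inference with one fixed assignment.

### 6.1 Limitations

Theorem 2 does not cover every feature of the model of Kom Samo and Roberts. It requires Gaussian observations, a flat initial condition and a finite dictionary of output scales. Input scales do not change between strings. Strongly clustered inputs increase $\Lambda$ and hence the cost.

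The exponent $C$ is large, and we have not analysed rounding errors. The theorem is a complexity result, and we make no claim about practical speed.

### 6.2 Extensions

Global parameters, such as the change-point intensity, may be given a finite prior. If each value gives an admissible instance, run Algorithm 1 for each and pool the particles with their prior weights. The pooled estimate remains unbiased and accurate on every run, so Algorithm 2 remains exact.

Continuous output-scale priors and switching input scales remain open. So does the sharing of higher derivatives, since Proposition 7 uses the fact that boundary conditions are two-dimensional.

## Appendix A. Proof of Proposition 4

The quantity $e_i^\top Q_i^{-1}e_i$ is the minimum of $\int f''^2/v$ over string $i$ subject to its boundary conditions. Gaussian integration therefore gives
$$W(c)=A(c)e^{-\mathcal E(f)/2},\tag{3}$$
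where $A(c)$ is the value of $W(c)$ at $y=0$. At unit rate, $Q_i$ has determinant $\Delta_i^4/12$ and trace at most $4\Delta_i/3$. Hence
$$Q_i\succeq\tfrac1{16}(\min v_{i,\theta_i})\Delta_i^3I.\tag{4}$$

**Signs.** Prediction across string $i$ replaces $P_{12}$ by $P_{12}+\Delta_iP_{22}+(Q_i)_{12}$, and $(Q_i)_{12}\ge0$. An observation divides it by $1+\omega_iP_{11}$. Starting from covariance $\rho I$ and letting $\rho\to\infty$ gives $P_{12}\ge0$. Reflection gives $P'_{12}\le0$.

**Covariances.** The last two observations alone determine $x_k$ with covariance at most $e^{C\Lambda}I$. Conditioning additionally on $x_{k-1}$ shows that $P^{-1}\preceq Q_k^{-1}+I\preceq e^{C\Lambda}I$. Reflection and one prediction step give the same bounds for $P'$.

**Means.** We claim that for every history and every $i\le k$,
$$|f(t_i)|,\ |f'(t_i)|\le C\sqrt{\Lambda N}\,Y/\delta.\tag{5}$$
Since $\mathcal E(f)\le\mathcal E(0)\le NY^2$, each residual is at most $\sqrt{\Lambda N}\,Y$ in absolute value. This bounds the values and the divided differences $d_i=(f(t_i)-f(t_{i-1}))/\Delta_i$.

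For the slopes $s_i=f'(t_i)$, put $r=(u-t_{i-1})/\Delta_i$ on string $i$. Then
$$s_{i-1}-d_i=-\int(1-r)f'',\qquad s_i-d_i=\int rf''.$$
Inverting the Gram matrix shows that $E_i$ is a quadratic form in these two quantities, with matrix proportional to
$$\begin{pmatrix}\int r^2v&\int r(1-r)v\\ \int r(1-r)v&\int(1-r)^2v\end{pmatrix}.$$
By (A2), the off-diagonal entry is at most $3/4$ of either diagonal entry. Let $s=\max|s_i|$ and $d=\max|d_i|$. Stationarity of (1) with respect to a slope attaining $s$ gives $s\le d+\frac34(s+d)$. Thus $s\le7d$, proving (5). A bound of the same form follows for $m'$.

**The ratio.** We have $g(m-m',P+P')\le e^{C\Lambda}$, so $\beta_k\le e^{C\Lambda}B_k$.

For the lower bound, retain in (2) only futures with $\theta_{k+1}=\star$. By (4) and (A4), these have $P'\succeq NY^2\delta^{-2}I/16$. Together with (5) and the covariance bounds, this gives $g(m-m',P+P')\ge e^{-C\Lambda}$. Writing $c''=(\theta_{k+2},\dots,\theta_N)$, (A3) implies
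$$\pi(\star,c''\mid\theta_k)\ge e^{-2\Lambda}\sum_{\theta'}\pi(\theta',c''\mid\theta)\quad\text{for every }\theta .$$
Since $W'$ depends only on $c''$, summation gives $\beta_k\ge e^{-C\Lambda}B_k$. ∎

## Appendix B. Proof of Proposition 5

Fix $j$, and let $c^j$ be $c$ with $\theta_j$ replaced by $\star$. By (A3), $\pi(c^j)\ge e^{-2\Lambda}\pi(c)$. The new covariance $Q_j^\star$ dominates $Q_j$, so
$$g(e,Q_j^\star)\ge(\det Q_j/\det Q_j^\star)^{1/2}g(e,Q_j)\quad\text{for all }e.$$
Consequently $A(c^j)\ge e^{-C\Lambda}A(c)$.

Let $\Omega_j=\sum_{i=j}^k\omega_i\le k-j+1$. Add the constant $S_j/\Omega_j$ to $f$ on $[t_j,t_k]$, and reconnect optimally across string $j$. The data term in (1) decreases by $S_j^2/\Omega_j$, and the energies of the other strings are unchanged. The added constant is a weighted average of residuals. Hence (4), (5) and (A4) bound the new energy of string $j$ by $C\Lambda$.

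Equation (3) now gives
$$\pi(c)W(c)\exp\Big\{\frac12\Big(E_j+\frac{S_j^2}{k-j+1}\Big)\Big\}\le e^{C\Lambda}\pi(c^j)W(c^j).$$
The map $c\mapsto c^j$ is at most $\Lambda$-to-one, and there are at most $e^\Lambda$ choices of $j$. Summing yields
$$\sum_c\pi(c)W(c)e^{\tau(c)/2}\le e^{C\Lambda}Z_k,$$
which implies the first assertion.

The only property of $\pi$ used was that changing one label costs at most a factor $e^{2\Lambda}$. This also holds for $\pi(\cdot\mid\theta_k)$, so reflection proves the second assertion. ∎

## Appendix C. Proof of Proposition 6

Here $\lesssim$ hides factors $(\Lambda L)^C$. Fix a history of tension at most $L$. We first show that $m_1$ and $m_2$ are within $\lesssim\sqrt{P_{11}}$ and $\lesssim\sqrt{P_{22}}$, respectively, of members of a short list of *centres* that depend only on the data.

**Step 1: a window.** Put $t=t_k$, $T=t-t_1$, and
$$\mu(h)=\int_0^hv(t-s)\,ds,\qquad M(h)=\int_0^hs^2v(t-s)\,ds.$$
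Let $h$ be the largest number in $(0,T]$ with $(1+h)M(h)\le1$. The window $[t-h,t]$ contains at most $\Lambda(1+h)$ inputs.

**Step 2: variances.** For a test function $\varphi$, let
$$\mathcal Q(\varphi)=\sum_{i\le k}\omega_i\varphi(t_i)^2+\int_{t_1}^t\varphi''^2/v.$$
Cauchy–Schwarz for the posterior precision gives
$$P_{11}\ge\varphi(t)^2/\mathcal Q(\varphi),\qquad P_{22}\ge\varphi'(t)^2/\mathcal Q(\varphi).\tag{6}$$
We claim that
$$P_{11}\gtrsim\frac1{1+h},\qquad P_{22}\gtrsim\mu(h)+\frac1{h^2(1+h)}.\tag{7}$$

First let $\varphi$ and $\varphi'$ vanish up to $t-h$, with $\varphi''=v$ thereafter. Then $\varphi'(t)=\mu(h)$ and $0\le\varphi\le\sqrt{M(h)\mu(h)}$. Thus $\mathcal Q(\varphi)\le(\Lambda+1)\mu(h)$, giving $P_{22}\gtrsim\mu(h)$.

If $h<T$, then $M(h)=1/(1+h)$. Taking instead $\varphi''(t-s)=sv(t-s)$ gives $0\le\varphi\le\varphi(t)=M(h)$ and $\mathcal Q(\varphi)\le(\Lambda+1)M(h)$. This proves (7), because $\mu(h)\ge M(h)/h^2$. If $h=T$, the remaining bounds follow from $\varphi(u)=1$ and $\varphi(u)=u-t$.

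**Step 3: long windows.** Suppose $h\ge4$. The stationarity equations for (1) give $S_1=0$ and
$$f''(u)=v(u)\int_u^tS(w)\,dw,\qquad S(w)=\sum_{i\le k:\ t_i>w}\omega_i(y_i-f(t_i)).$$
The tension bound gives $|S|\lesssim\sqrt h$ in the window, so $|f''(t-s)|\lesssim s\,v(t-s)\sqrt h$ there. If $\ell$ is the tangent to $f$ at $t-h$, then
$$\sup_{[t-h,t]}|f-\ell|\lesssim\sqrt h\,M(h)\le h^{-1/2},\qquad |f'(t)-\ell'|\lesssim\sqrt{hM(h)\mu(h)}\le\sqrt{\mu(h)}.\tag{8}$$

Let $H$ be the largest power of two not exceeding $h$. Each of the intervals $[t-H,t-3H/4]$ and $[t-H/4,t]$ contains at least $H/4$ inputs. Let $\ell_H$ be the line through the $\omega$-weighted centroids of the data in these intervals.

In each interval the weighted mean residual is $\lesssim h^{-1/2}$. By (8), both centroids are within $\lesssim h^{-1/2}$ of $\ell$ vertically. Their abscissae are at least $H/2$ apart. Therefore
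$$|m_1-\ell_H(t)|\lesssim h^{-1/2},\qquad |m_2-\ell_H'|\lesssim h^{-3/2}+\sqrt{\mu(h)}.$$
By (7), $\ell_H(t)$ and $\ell_H'$ serve as centres. There are $\mathcal O(\log N)$ choices of $H$.

**Step 4: short windows.** Suppose $h<4$, and put $D_i=t-t_i$. There are $\lesssim1$ inputs with $0\le D_i\le5$. Their residuals, and the total energy of the strings between them, are $\lesssim1$ by the tension bound. Thus $|m_1-y_k|\lesssim1\lesssim\sqrt{P_{11}}$. For $0<D_i\le5$, Cauchy–Schwarz gives
$$\Big|m_2-\frac{y_k-y_i}{D_i}\Big|\lesssim\frac1{D_i}+\sqrt{\mu(D_i)}.\tag{9}$$

Choose $2\le j\le k$ with $D_j\le h\le D_{j-1}$, and let $\mu_j$ be the integral of $v$ over string $j$. Take $\varphi=0$ before $t_{j-1}$ and $\varphi(u)=u-t_j$ after $t_j$. Join these by the cubic with end values $0,0$ and end slopes $0,1$. This cubic has $\int\varphi''^2=4/\Delta_j$, so $\mathcal Q(\varphi)\le5\Lambda D_j^2+6/\mu_j$. By (6),
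$$P_{22}\gtrsim\min(D_j^{-2},\mu_j),$$
where $0^{-2}=\infty$.

If $D_j^{-2}\le\mu_j$, use (9) with $i=j$ and $\mu(D_j)\le\mu(h)$. Otherwise use $i=j-1$, for which $h\le D_i\le5$ and $\mu(D_i)\le\mu(h)+\mu_j$. In both cases, (7) shows that the right side of (9) is $\lesssim\sqrt{P_{22}}$.

**Step 5: counting.** We have obtained $\mathcal O(\Lambda)$ centres. Each can be computed from prefix sums and binary search.

A future requires one further prediction step, over a length $\Delta$. In reflected coordinates, this replaces the mean by $(m_1+\Delta m_2,m_2)$. Since $P_{12}\ge0$, the new marginal variances are at least $P_{11}+\Delta^2P_{22}$ and $P_{22}$. The same conclusion therefore holds with $\mathcal O(\Lambda^2)$ centres.

By Proposition 4 there are $\mathcal O(\Lambda^2)$ pairs of scales. For each pair, the normalised covariance entries lie in $[-4,4]$, and each normalised mean is within $(\Lambda L)^C$ of a normalised centre. Enumerating these possibilities gives the list. All coordinates are bounded by $e^{C\Lambda}$, so rounding takes $\mathcal O(\Lambda)$ comparisons. ∎

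## Appendix D. Proof of Proposition 7

By symmetry, assume $\alpha\ge\alpha'$, so that $P_{11}\ge P'_{11}/4$. Put $S=P+P'$ and $D'=\operatorname{diag}(\sqrt{\alpha'},\sqrt{\gamma'})$. We first show that
$$S\succeq D'^2/9.\tag{10}$$
For $x\in\mathbb R^2$, let $a=\sqrt{P'_{11}}|x_1|$ and $b=\sqrt{P'_{22}}|x_2|$. If $x_1x_2\le0$, then $x^\top P'x\ge a^2+b^2$, since $P'_{12}\le0$. Otherwise, $P_{12}\ge0$ gives $x^\top Px\ge a^2/4$, while positive definiteness gives $x^\top P'x\ge(a-b)^2$. As $a^2/4+(a-b)^2\ge(a^2+b^2)/9$, (10) follows.

Now perturb each normalised coordinate of the future by a complex number of modulus at most $1/100$. By (10), the covariance becomes $S^{1/2}(I+G)S^{1/2}$ with $\|G\|\le18/100$. The mean difference becomes $S^{1/2}w$ with $|\operatorname{Im}w|\le1$. Since $\|(I+G)^{-1}-I\|\le1/3$,
$$\operatorname{Re}\big(w^\top(I+G)^{-1}w\big)\ge|\operatorname{Re}w|^2-|\operatorname{Im}w|^2-\tfrac13|w|^2\ge-\tfrac43 .$$
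The density is therefore holomorphic on this polydisc, and bounded there by $C(\det S)^{-1/2}\le e^{C\Lambda}$.

Parametrise the complex line through the corner and the actual message so that they correspond to $0$ and $1$. These points differ by at most $10^{-3}$ in each coordinate, so the disc of radius $9$ maps into the polydisc. Cauchy's estimates bound the Taylor remainder at $1$ by $e^{C\Lambda}\sum_{j>q}9^{-j}$. ∎

## Appendix E. Proof of Theorem 2

**Step 1: unbiasedness.** The vector $u$ in a pruning move is orthogonal to the constant feature, so it has entries of both signs. The move is thus well defined and removes at least one particle. It preserves every feature sum and has conditional mean zero. By induction, before and after each pruning,
$$\mathrm E\,w(c)=\pi(c)W(c),\tag{11}$$
where absent histories have weight zero. In particular, $\mathrm E\hat Z=Z$.

**Step 2: accuracy on every run.** For all $k$, let $\beta_k$ denote the conditional density of the remaining observations, with $\beta_N=1$. The sum $\sum_cw(c)\beta_k(c)$ starts at $Z$, ends at $\hat Z$, and is unchanged by extension steps.

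Consider one pruning step, with total weight $\bar w$. Define $\tilde\beta$ on heavy particles by deleting from (2) the futures of tension greater than $2q$, and replacing each remaining density by its Taylor polynomial from Proposition 7. Set $\tilde\beta=0$ on light particles.

Terms with $\alpha<\alpha'$ are combinations of past features. The other terms are combinations of future features, since all retained futures have cells in $\mathcal B_k$. Pruning therefore preserves $\sum_cw(c)\tilde\beta(c)$.

Propositions 4, 5 and 7 give
$$|\beta_k-\tilde\beta|\le\begin{cases}e^{C\Lambda}\eta B_k&\text{on heavy particles,}\\ e^{C\Lambda}B_k&\text{on light particles.}\end{cases}$$
The total weight and the weight of each heavy cell are preserved. Thus the light weight is at most $\eta\bar w$ both before and after pruning. The sum $\sum_cw(c)\beta_k(c)$ consequently changes by at most $4e^{C\Lambda}\eta\bar wB_k$.

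By Proposition 4, that sum is at least $e^{-C\Lambda}\bar wB_k$. These constants do not depend on $C_0$, and $N\le e^\Lambda$. For large $C_0$, the relative change is therefore at most $\varepsilon/(2N)$. Multiplying over steps shows that, throughout every run,
$$e^{-\varepsilon}Z\le\sum_cw(c)\beta_k(c)\le e^\varepsilon Z.\tag{12}$$

**Step 3: cost.** Let $H_k$ be the number of heavy cells. Proposition 4 and (12) imply $\bar w\ge e^{-C\Lambda}Z_k$. By (11), Proposition 5 and Markov's inequality, the probability that particles of tension greater than $L$ carry more than $\eta\bar w$ is at most $\eta^{-1}e^{C\Lambda-L/2}$.

Outside this event, the cells listed in Proposition 6 carry at least $(1-\eta)\bar w$. The heavy cells form a smallest collection with that property. Hence
$$\Pr\big(H_k>(\Lambda L)^C\big)\le\eta^{-1}e^{C\Lambda-L/2}\qquad(L\ge1).$$
Every fixed moment of $H_k$ is therefore polynomial in $\Lambda+\log(1/\varepsilon)$.

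At most $1+|\Theta|(H_k+|\mathcal B_k|)(q+1)^5$ particles survive pruning. Features are computed by truncated power-series arithmetic in five variables, and each pruning move by Gaussian elimination. Step $k$ thus costs a fixed polynomial in $H_{k-1}$, $H_k$, $\Lambda$ and $q$. The last two extensions multiply the number of particles by at most $\Lambda^2$. Summing expectations proves (A).

**Step 4: exact sampling.** With $\varepsilon=1$, (12) puts each acceptance probability in $[e^{-4},1]$. Given $\hat Z_0$, the probability that a run is accepted and produces the complete label sequence $c$ is
$$\mathrm E\Big[\frac{\hat Z}{e^2\hat Z_0}\,\frac{w(c)}{\hat Z}\,\Big|\,\hat Z_0\Big]=\frac{\pi(c)W(c)}{e^2\hat Z_0}.$$
The accepted labels therefore have exactly the posterior law. The Gaussian draw given these labels is exact and costs $\mathcal O(N)$.

Whether the $r$-th run is needed depends only on earlier runs, and has probability at most $(1-e^{-4})^{r-1}$. The expected cost is therefore a constant multiple of that in (A). ∎

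## Appendix F. Proof of Proposition 3

We use the standard exponential-weights argument (see Dalalyan and Tsybakov, 2008). Decompose the error vector $(z(i)-F(i/N))_i$ into its projection on linear sequences and an orthogonal remainder $U$. Under the flat prior, the first part has expected squared norm at most $3$. The remainder has a proper prior $\Pi$, and its posterior is $\hat\Pi\propto e^{\langle\xi,U\rangle-|U|^2/2}\,\Pi$.

Let $J=\lceil N^{1/5}\rceil$ and $\mathcal A=\{|U|^2\le CJ\}$. The Gibbs variational principle gives
$$\mathrm E\Big[\int\big(\tfrac12|U|^2-\langle\xi,U\rangle\big)d\hat\Pi+\mathrm{KL}(\hat\Pi\|\Pi)\Big]\le CJ-\log\Pi(\mathcal A).$$
The same principle, followed by Jensen's inequality, gives
$$\mathrm E\Big[\int\big(\langle\xi,U\rangle-\tfrac14|U|^2\big)d\hat\Pi-\mathrm{KL}(\hat\Pi\|\Pi)\Big]\le\log\int\mathrm E\,e^{\langle\xi,U\rangle-|U|^2/4}\,d\Pi\le0 .$$
Adding these, it suffices to show that $\Pi(\mathcal A)\ge e^{-CJ\log^2N}$.

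Split $[0,1]$ into $\mathcal O(J)$ intervals of length at most $1/J$, inside each of which $F'$ varies by at most $1/J$. This gives a piecewise linear approximation with uniform error $J^{-2}$. Its innovations $e_i$ vanish except on $\mathcal O(J)$ strings, where they are bounded.

With prior probability at least $e^{-CJ\log^2N}$, those strings have the largest rate and all others the smallest. Given these labels, all innovations are within $N^{-3}$ of their targets with probability at least $N^{-CJ}$. The path is then within $C/N$ of the approximation, up to a line. Hence $|U|^2\le CNJ^{-4}\le CJ$. ∎

## Appendix G. Proof of Proposition 8

Take a 3-CNF formula with $r$ clauses, and put $N=12r$ and $Y=N^4$. Call rate $1$ *stiff* and rate $NY^2$ *slack*. Each occurrence of a literal gives four observations: a point $o$ and three anchors $a_1,a_2,a_3$.

On axis 1, list each group in the order $o,a_1,a_2,a_3$, keeping the groups of each variable consecutive. Use labels $0,1,\star$. A fair bit is drawn for each variable and copied through its groups. Strings between groups are slack, and strings between anchors in a group are stiff. The string from $o$ to $a_1$ is slack exactly when the bit makes the literal true.

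On axis 2, use labels $0,\star$. First list the points $o$, clause by clause, with stiff strings inside clauses. Then list all anchors in one stiff block, each triple in the order $a_1,a_3,a_2$. Strings between blocks are slack.

On both axes, $\star$ is always slack and is followed by a uniform label. Entering $\star$ or miscopying a bit has probability $e^{-N^2}$; call these transitions *rare*. Set the response to $Y$ at the middle literal of each clause, and to zero elsewhere. Both axes are $N^2$-admissible.

Each labelling has likelihood $Ae^{-\mathcal E/2}$ as in (3). Here $|\log A|\le CN\log N$. Indeed, the precision matrix is positive definite, has dimension $\mathcal O(N)$, and has bounded entries that are integer multiples of $1/(NY^2)$.

Suppose the formula is satisfiable, and use the labels of a satisfying assignment. Choose one true literal in each clause. On that clause, let $z^2$ be the line through the other two responses, and let $z^1$ absorb the discrepancy at the chosen literal. Set all other values and slopes to zero. The residuals vanish and $\mathcal E=\mathcal O(1)$. Thus $Z\ge e^{-CN\log N}$.

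Suppose instead that the formula is unsatisfiable, and consider a labelling without rare transitions. At the minimiser, residuals and second differences along stiff stretches are $\mathcal O(\sqrt{\mathcal E})$. For a triple of anchors, write $b_i=z^1(a_i)$. The two orderings give
$$b_1-2b_2+b_3=\mathcal O(\sqrt{\mathcal E}),\qquad b_1-2b_3+b_2=\mathcal O(\sqrt{\mathcal E}).$$
The three values therefore agree up to $\mathcal O(\sqrt{\mathcal E})$. It follows that $z^2$, and hence $z^1$, is constant over all anchors up to $\mathcal O(N^2\sqrt{\mathcal E})$.

Some clause has three false literals. At these points $z^1$ takes that same constant value, to the same accuracy. The second difference of the responses across the clause gives $2Y=\mathcal O(N^2\sqrt{\mathcal E})$, so $\mathcal E\ge N^4/C$. Labellings with rare transitions have total prior probability at most $CNe^{-N^2}$. Hence $Z\le e^{-N^2+CN\log N}$.

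For large $N$, a factor-two approximation distinguishes the two cases. ∎
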